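# The Energy–Distortion Region of Two Gaussian Sources over Parallel Channels with Feedback, with Sum-Channel and One-Shot Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors send correlated samples over wideband Gaussian channels whose phases are unknown and independent from use to use. All channel outputs are fed back to both sensors, and only the mean energies $\mathcal E_1,\mathcal E_2$ are limited. For Gaussian sources coded in long blocks, we determine the whole energy–distortion region of parallel channels in closed form. The same region is achievable on the sum channel. There its bound on the product of the distortions is shown to be exact when $48\rho^2e^{-2(\mathcal E_1+\mathcal E_2)/N_0}\le1-\rho^2$, where $\rho$ is the correlation. For one Gaussian or uniform sample per sensor, a two-way protocol reaches every point of the region with logarithmic excess energy. This closes the factor of two in the exponent left by Ünsal and Knopp. For fixed $\rho$ and large energies, the best one-shot distortions are $(\mathcal E_m/N_0)^{2+o(1)}e^{-2\mathcal E_m/N_0}$ on both channels.

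**Keywords:** joint source–channel coding, feedback, non-coherent reception, correlated sources, multiple-access channel.

## I. Introduction

A battery-powered sensor that reports occasional measurements has ample bandwidth, little energy and no phase reference. Its natural figure of merit is the mean squared error obtained with a given energy. We measure energy in units of the noise level $N_0$.

For one unit-variance Gaussian source, Goblick's bound [2] reads $D\ge e^{-2\mathcal E}$. With known phase and feedback, it can be approached even for a single sample [3]. Ünsal and Knopp [1] considered two sources with correlation $\rho$ and unknown phases. With $\mathcal E=\mathcal E_1+\mathcal E_2$, their bounds for Gaussian sources on both sum and parallel channels are

$$D_m\ge e^{-2\mathcal E},\qquad D_m\ge(1-\rho^2)e^{-2\mathcal E_m},\qquad D_1D_2\ge(1-\rho^2)e^{-2\mathcal E}.\tag{1}$$

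Their retransmission protocol, adapted from Yamamoto and Itoh [4], attains a distortion of about $e^{-\mathcal E}$ for highly correlated sources. This is half the exponent in (1), and they found that further rounds do not help. Their later work [5] treats more sensors.

For the coherent multiple-access channel with feedback, Jain et al. [6] and Lapidoth and Tinguely [7] give inner and outer bounds that differ in general. Non-asymptotic energy bounds for one transmitter appear in [8] for a coherent channel with feedback, and in [9] for fading channels without feedback.

The related source coding problem with two isolated encoders was solved by Oohama [10] and by Wagner, Tavildar and Viswanath [11]. Other proofs are due to Wang, Chen and Wu [12] and to Courtade [13]. These results do not cover feedback, which lets each sensor react to the other any number of times. Encoders that hear each other are studied in [14]–[16], mainly through inner bounds and special cases.

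### A. Outline and Contributions

Our main result is that replacing $1-\rho^2$ in (1) by

$$\kappa(\mathcal E)=1-\rho^2+\rho^2e^{-2\mathcal E}\tag{2}$$

gives the exact region for block-coded Gaussian sources over parallel channels, when both outputs are fed back to both sensors.

Section II describes the models. Section III proves the exact product bound for the sum channel, under the condition stated in the abstract. Section IV treats parallel channels for all parameters. Section V builds a non-coherent test for one sensor. Section VI uses it to achieve the region and to determine the one-shot distortion, including its power of $\mathcal E_m$ for fixed $\rho$. Section VII gives numerical values. The longer derivations are in the Appendix.

## II. Model Descriptions

Logarithms are natural. The index $m\in\{1,2\}$ denotes one sensor and $m'$ the other. The letter $C$ denotes absolute constants, and $C_\epsilon$ constants that depend only on $\epsilon$.

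### A. Channel models

The sum channel and the parallel channels are, respectively,

$$Y_i=X_{1,i}e^{j\Phi_{1,i}}+X_{2,i}e^{j\Phi_{2,i}}+Z_i,\qquad\qquad Y_{m,i}=X_{m,i}e^{j\Phi_{m,i}}+Z_{m,i},$$

for $i=1,\dots,N$. The noises are $\mathcal{CN}(0,1)$ and the phases are uniform. They are mutually independent, independent of the sources and unknown to all terminals.

The input $X_{m,i}$ is a function of the source $\mathbf U_m\in\mathbb R^K$ and of all outputs before time $i$. The receiver forms $\hat{\mathbf U}_m$ from all outputs. A code has energies $\mathcal E_m$ and distortions $D_m$ if

$$\frac1K\sum_{i=1}^N\mathbb E|X_{m,i}|^2\le\mathcal E_m,\qquad\frac1K\mathbb E\|\mathbf U_m-\hat{\mathbf U}_m\|^2\le D_m.$$

The length $N$ is finite but unrestricted. A pair $(D_1,D_2)$ is *achievable* if, for every $\epsilon>0$, some code has energies $\mathcal E_m+\epsilon$ and distortions $D_m+\epsilon$. A *one-shot* code has $K=1$.

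### B. Source models

We use source model I of [1]:

$$\mathbf U_1=\mathbf V_1,\qquad\mathbf U_2=\rho\mathbf V_1+\sigma\mathbf V_2,\qquad\sigma=\sqrt{1-\rho^2},\qquad0\le\rho<1.$$

The entries of $\mathbf V_1,\mathbf V_2$ are i.i.d. They are either standard normal (*Gaussian sources*) or uniform on $(-\sqrt3,\sqrt3)$ (*uniform sources*).

Write $\mathbf U=(\mathbf U_1,\mathbf U_2)$ and $c=\rho/\sigma^2$. A function of $(u_1,u_2)$ has *product form* if it is a function of $u_1$ times a function of $u_2$. The Gaussian density is $e^{c\langle u_1,u_2\rangle}$ times a function of product form.

### C. Discussion

With $\kappa=\kappa(\mathcal E)$, let $\mathcal D(\mathcal E_1,\mathcal E_2)$ be the set of pairs satisfying

$$D_m\ge\max\{e^{-2\mathcal E},\ \kappa e^{-2\mathcal E_m}\}\quad(m=1,2),\qquad D_1D_2\ge\kappa e^{-2\mathcal E}.\tag{3}$$

To achieve this region, it suffices to achieve the points where the last inequality is tight.

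**Lemma 1.** For $(D_1,D_2)\in\mathcal D(\mathcal E_1,\mathcal E_2)$ there are $d_m\le D_m$ with

$$d_1d_2=\kappa e^{-2\mathcal E},\qquad\max\{e^{-2\mathcal E},\kappa e^{-2\mathcal E_m}\}\le d_m\le e^{-2\mathcal E_m}.$$

*Proof.* Since $e^{-2\mathcal E}\le\kappa\le1$, the two maxima in (3) have product at most $\kappa e^{-2\mathcal E}$. Choose $(d_1,d_2)$ with the required product on the segment from this pair of maxima to $(D_1,D_2)$. Then $d_m=\kappa e^{-2\mathcal E}/d_{m'}\le e^{-2\mathcal E_m}$. ∎

## III. Distortion Bounds in a Sum Channel

**Theorem 1.** Consider Gaussian sources on the sum channel.

(a) Every pair in $\mathcal D(\mathcal E_1,\mathcal E_2)$ is achievable.

(b) If $48\rho^2e^{-2\mathcal E}\le1-\rho^2$, every code satisfies $D_1D_2\ge\kappa(\mathcal E)e^{-2\mathcal E}$.

(c) For all parameters, every code satisfies $(1+\rho^2)(D_1,D_2)\in\mathcal D(\mathcal E_1,\mathcal E_2)$.

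The condition in (b) holds at all energies if $\rho\le1/7$, and for every $\rho$ once $\mathcal E$ is large enough. Under it, the least achievable product is exactly $\kappa e^{-2\mathcal E}$. With equal energies, the least common distortion is then $\sqrt\kappa\,e^{-\mathcal E}$.

Part (a) is proved in Section VI-A. Part (c) follows from (1) and $\kappa\le(1+\rho^2)\max\{\sigma^2,e^{-2\mathcal E}\}$.

Part (b) is proved in Appendix A. The difficulty is that adding the two signals destroys the product form of the likelihood. We restore it with side information, and we bound the cost of that information by the energy lost to the unknown phases. This accounting is in the spirit of dependence balance [17]. The final step adapts the estimation argument of [12].

## IV. Distortion Bounds in Parallel Channels

**Theorem 2.** For Gaussian sources on parallel channels, with both outputs fed back to both sensors, the set of achievable pairs is exactly $\mathcal D(\mathcal E_1,\mathcal E_2)$. The bounds (3) hold for every $K$ and $N$.

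The converse uses the following inequality, proved in Appendix B.

**Lemma 2.** Let the sources be Gaussian, and let $T$ be a random vector with $I(\mathbf U;T)<\infty$. Suppose that its conditional density $p(t|u_1,u_2)$ has product form for every $t$. Put $r=I(\mathbf U;T)/K$ and $r_m=I(\mathbf U_m;T)/K$. Then

$$e^{-2(r_1+r_2)}\ge\kappa(r)e^{-2r}.\tag{4}$$

When $T$ consists of two separately generated descriptions, (4) is the inequality of Courtade and Jiao; see [13, Proposition 1 and (38)]. We need it for interactive transmissions.

*Proof of the converse in Theorem 2.* Let $T$ consist of all outputs and phases. For a fixed value of $T$, the input $X_{m,i}$ depends only on $u_m$. The likelihood is proportional to

$$\prod_{m,i}\exp\big(-|y_{m,i}-X_{m,i}e^{j\phi_{m,i}}|^2\big),$$

so it has product form.

Compare the law of $T$ given $\mathbf U$ with its law when both sensors are silent, and with its law when only sensor $m$ is silent. The first reference law does not depend on $\mathbf U$, and the second does not depend on $\mathbf U_m$. Since $D(\mathcal{CN}(x,1)\|\mathcal{CN}(0,1))=|x|^2$, the chain rule for divergence gives

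$$r\le\mathcal E,\qquad r-r_{m'}=I(\mathbf U_m;T|\mathbf U_{m'})/K\le\mathcal E_m.$$

The Gaussian rate–distortion bound gives $D_m\ge e^{-2r_m}\ge e^{-2\mathcal E}$. As $\kappa$ is nonincreasing, (4) gives

$$D_1D_2\ge\kappa(r)e^{-2r}\ge\kappa(\mathcal E)e^{-2\mathcal E},\qquad D_m\ge\kappa(r)e^{-2(r-r_{m'})}\ge\kappa(\mathcal E)e^{-2\mathcal E_m}.\qquad∎$$

Section IV-C of [1] gives the further bound

$$D_2\ge\sigma^2e^{-2\mathcal E_2}+\rho^2e^{-2\mathcal E},\tag{5}$$

which has the form of Oohama's bound [10]. If $\rho,\mathcal E_1,\mathcal E_2>0$, the least $D_2$ in (3) is strictly smaller. Hence (5) does not hold when the feedback to a sensor may depend on both outputs.

## V. A Two-Way Test with Non-Coherent Detection

In this section only one sensor transmits, so the two channel models coincide. A *pulse* of energy $x$ produces $Y=\sqrt xe^{j\Phi}+Z$. Define

$$\ell_x=\ln I_0(2\sqrt x|Y|)-x,\qquad w(x)=I(\Phi;Y)=h(Y)-\ln(\pi e).$$

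Here $\ell_x$ is the log-likelihood ratio of the pulse against silence. The next lemma shows that $w(x)$ is the part of the energy lost to the unknown phase.

**Lemma 3.** Suppose that the pulse is sent.

(i) For $x\ge0$, we have $\mathbb E\ell_x=x-w(x)$, $\mathbb E|\ell_x|\le3x$ and $w(x)\ge\frac12\ln(1+2x)$.

(ii) For $x\ge1$, we have $w(x)\le\frac12\ln x+C$ and $|\ell_x-x|\le C\sqrt x(1+|Z|)$. Moreover, $\ell_x/\sqrt x$ has a density bounded by $C$.

In a *test*, the sensor is either active or silent, and the receiver declares the result positive or negative. A *miss* is a negative result for an active sensor. Through the feedback, both sensors learn the result.

**Lemma 4.** Fix $\epsilon>0$. For every *level* $\gamma>0$ and every $\eta>0$, there is a test of finite length with the following properties.

- A silent sensor spends no energy and tests positive with probability at most $e^{-\gamma}$.
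- An active sensor is missed with probability at most $\eta$. Its mean energy is at most

$$\psi(\gamma)=\gamma+(1+\epsilon)\ln(1+\gamma)+C_\epsilon,$$

which does not depend on $\eta$.

Both lemmas are proved in Appendix C. The test is a one-sided sequential likelihood-ratio test in the sense of Wald. Its pulses have energies of roughly $\gamma,\gamma^{1/2},\gamma^{1/4},\dots$, and their losses add up to about $\ln\gamma$.

To send one of $M$ messages, run one test of level $\ln(M/\eta)$ for each message, with the sensor active only for the true one. This is pulse-position signalling as in [18]. The error probability is at most $2\eta$, and the mean energy is at most $\psi(\ln(M/\eta))$.

## VI. Protocols for Two Correlated Sources

All tests below occupy disjoint channel uses, so the protocols work on both channels.

### A. Blocks of Gaussian samples

We prove Theorem 1(a) and the direct part of Theorem 2. The sensors first learn each other's quantization indices and then share the remaining transmission, as in the cooperative schemes of [14], [16].

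Let $\Sigma$ be the $2\times2$ source covariance. We use the Berger–Tung bound for Gaussian sources [10], [11], in the following form.

> Suppose that $\Gamma^{-1}-\Sigma^{-1}$ is diagonal with nonnegative entries, and let $\epsilon>0$. For some $n$ there are quantizers $J_m=J_m(U_m^n)\in\{0,1\}^{b_m}$ with $(b_1+b_2)\ln2\le n\big(\frac12\ln\frac{\det\Sigma}{\det\Gamma}+\epsilon\big)$, such that $(J_1,J_2)$ permits distortions $\Gamma_{mm}+\epsilon$.

Take $d_1,d_2$ from Lemma 1, put $t=e^{-2\mathcal E}$, and set

$$\Gamma=\begin{pmatrix}d_1&\rho t\\\rho t&d_2\end{pmatrix}.$$

Then $\det\Gamma=\sigma^2t$ and

$$\Gamma^{-1}-\Sigma^{-1}=\sigma^{-2}\operatorname{diag}(d_2/t-1,\ d_1/t-1).$$

The hypothesis therefore holds, and the total rate is at most $\mathcal E+\epsilon$. Since $d_{m'}\le e^{-2\mathcal E_{m'}}$,

$$\begin{aligned}H(J_m|U_{m'}^n)&=H(J_1,J_2)-I(U_{m'}^n;J_1,J_2)\\&\le n\big(\mathcal E+\epsilon+\tfrac12\ln(d_{m'}+\epsilon)\big)\le n(\mathcal E_m+\epsilon'),\end{aligned}$$

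where $\epsilon'\ge\epsilon$ tends to zero with $\epsilon$.

Apply the quantizers to $L$ blocks, so that $K=Ln$ and sensor $m$ holds a string of $Lb_m$ bits. By the law of large numbers, with probability tending to one this string lies in a list of size $e^{K(\mathcal E_m+2\epsilon')}$ determined by $\mathbf U_{m'}$. A random binary matrix with $\lfloor K(\mathcal E_m+3\epsilon')/\ln2\rfloor$ rows separates it from the rest of the list with probability tending to one. Fix a good matrix, delete its dependent rows, and complete it to an invertible matrix.

Each sensor first sends the parities given by the retained rows. The other sensor learns them through the feedback and recovers the whole string. Both sensors then know all the remaining parities of both strings. They divide these so that sensor $m$ sends at most $K(\mathcal E_m+3\epsilon')/\ln2+1$ bits altogether, which the bound on the total rate permits. The receiver inverts the two matrices.

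Send these four messages as in Section V, with $\eta=1/L$. As $L\to\infty$, the energies are at most $\mathcal E_m+3\epsilon'+o(1)$ and the error probability vanishes. Each block is reconstructed within a fixed finite set, so errors add $o(1)$ to the distortions. Finally let $\epsilon\to0$. ∎

### B. One Gaussian or uniform sample

**Theorem 3.** Let $K=1$ and $0<\epsilon<1$. The following hold on both channels, for Gaussian and for uniform sources, with constants that do not depend on $\rho$.

(a) For all $R_1,R_2\ge0$, every pair in $\mathcal D(R_1,R_2)$ is attained by a code with energies

$$\mathcal E_m=R_m+(1+\epsilon)\ln(1+R_m)+C_\epsilon.$$

(b) Every code with $D_m\le\sigma^2e^{-2k}$, where $k\ge0$, has

$$\mathcal E_m\ge k+(1-\epsilon)\ln(1+k)-C_\epsilon.$$

The pair $(e^{-2R_1},e^{-2R_2})$ lies in $\mathcal D(R_1,R_2)$. Hence, for fixed $\rho$ and $\mathcal E_1,\mathcal E_2\to\infty$, the best one-shot distortions are

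$$D_m=\mathcal E_m^{\,2+o(1)}e^{-2\mathcal E_m},\tag{6}$$

and one code attains both. For Gaussian sources the factor $\mathcal E_m^2$ disappears if either the phases are known [3] or block coding is allowed.

For highly correlated sources, with $\sigma^2\le e^{-2\mathcal E}$ and $\mathcal E_1=\mathcal E_2\to\infty$, part (a) gives $D_m\le e^{-2\mathcal E+O(\ln\mathcal E)}$. This is twice the exponent of the protocol in [1]. That protocol feeds back only decisions, whereas ours uses the output feedback allowed in the lower bounds (1).

Part (b) is proved in Appendix D.

*Proof of (a).* Put $R=R_1+R_2$, apply Lemma 1 to $\mathcal D(R_1,R_2)$, and set $\Delta_m=\sqrt{d_m}$. Then

$$e^{-R}\le\Delta_m\le1,\qquad\frac{\max\{\sigma,\Delta_{m'}\}}{\Delta_m}\le e^{R_m},\qquad\frac\sigma{\Delta_1\Delta_2}\le e^R.\tag{7}$$

**Quantization.** Let $J_m$ be the integer nearest to $U_m/\Delta_m$. For $i\ge1$, let $\mathcal L_i$ be the set of index pairs produced by values $|v_1|,|v_2|\le i$. Such values satisfy $|u_2-\rho u_1|\le i\sigma$ and $|u_1-\rho u_2|\le2i\sigma$.

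By (7), when the index of sensor $m'$ is fixed, the index of sensor $m$ takes at most

$$2+(\Delta_{m'}+4i\sigma)/\Delta_m\le7ie^{R_m}$$

values in $\mathcal L_i$. Similarly,

$$|\mathcal L_i|\le\frac{4i}{\Delta_1}\Big(2+\frac{\Delta_1+2i\sigma}{\Delta_2}\Big)\le20i^2e^R.$$

**Protocol.** There are at most $n$ rounds, and all tests have miss probability at most $\eta$. Initially every index occurring in $\mathcal L_n$ is a candidate. As in [1], [4], round $i$ has two phases.

1. *Data phase.* Sensor $m$ runs one test for each of its candidates and is active only for $J_m$. The level is $R_m+1$ in the first round and $1$ afterwards. Candidates that test negative are discarded.
2. *Control phase.* The receiver proposes the first pair in $\mathcal L_i$, in a fixed order, whose two entries are still candidates. Each sensor runs a test of level $i$ and is active exactly when its entry is wrong. If both results are negative, the receiver stops and outputs the centres of the proposed cells.

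If there is no pair to propose, the next round begins. If the protocol has not stopped after round $n$, the receiver outputs zero.

**Number of rounds.** A wrong index of sensor $m$ survives $i$ rounds with probability at most $e^{-R_m-i}$. The bound of Lemma 4 holds conditionally on the past, so these probabilities multiply for two wrong indices. Given a true pair in $\mathcal L_i$, the mean number of wrong pairs of $\mathcal L_i$ that survive $i$ rounds is therefore at most $14ie^{-i}+20i^2e^{-2i}$. A correct proposal is rejected with probability at most $2e^{-i}$.

The probability that any miss occurs is at most $4n\eta$. With $V=\max\{|V_1|,|V_2|\}$, the probability of not having stopped after round $i$ is thus at most

$$p_i=\Pr(V>i)+36i^2e^{-i}+4n\eta.$$

**Energy and distortion.** Sensor $m$ is active in at most two tests per round. Its mean energy is at most

$$\psi(R_m+1)+\psi(1)+\sum_{i<n}p_i\big(\psi(1)+\psi(i+1)\big).$$

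Since $\mathbb EV^2\le2$ and $\psi(i+1)\le C_\epsilon i$, the sum is at most $C_\epsilon$ when $\eta\le n^{-3}$.

If the protocol stops without a miss, the proposal is correct and the squared error is at most $d_m/4$. The event that it neither stops nor misses contributes an amount that vanishes as $n\to\infty$, because $U_m^2$ is integrable. For fixed $n$ the outputs are bounded, so the contribution of misses vanishes as $\eta\to0$. Choosing $n$ and then $\eta$ gives distortions at most $d_m$. ∎

## VII. Numerical Results

The table evaluates the formulas for parallel channels with $\rho^2=0.9$ and equal energies.

| $e^{-2\mathcal E_m}$ | Bound (1) on $D_1=D_2$ | Least achievable $D_1=D_2$ | Right side of (5) | Least achievable $D_2$ |
|---|---|---|---|---|
| 1/2 | 0.2500 | 0.2850 | 0.2750 | 0.2500 |
| 1/4 | 0.0791 | 0.0988 | 0.0813 | 0.0625 |
| 1/10 | 0.0316 | 0.0330 | 0.0190 | 0.0109 |

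The second and third columns show the slack in (1). The last two show what is gained when one sensor relays part of the other's description.

## VIII. Conclusion

For block-coded Gaussian sources with feedback of all outputs, (3) is the exact region of parallel channels. One-shot non-coherent transmission reaches this region with logarithmic excess energy, and for fixed correlation the coefficient of the logarithm is one.

The sum channel is settled only in part. Its product bound is exact when $48\rho^2e^{-2\mathcal E}\le1-\rho^2$, and its whole region is determined within a factor $1+\rho^2$. We have not proved that this region equals (3). The coherent sum channel of [6], [7] is not covered.

## IX. Appendix

### A. Product bound for the sum channel

We prove Theorem 1(b). The case $\rho=0$ is contained in (1), so let $\rho>0$.

**Step 1: side information.** The law of one output depends only on $x=(x_1,x_2)$, where $x_m=|X_m|^2$. Split the noise equally, so that $Y=Y'_1+Y'_2$ with independent terms

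$$Y'_m=\sqrt{x_m}e^{j\Phi_m}+\mathcal{CN}(0,\tfrac12).$$

The density of $2|Y'_m|^2$ is

$$e^{-u-2x_m}I_0(2\sqrt{2x_mu})=\sum_{n\ge0}\pi_{x_m}(n)\frac{u^ne^{-u}}{n!},$$

where $\pi_x$ is the Poisson law of mean $2x$. We may therefore generate $Y$ by first drawing independent counts $n_m\sim\pi_{x_m}$, and then drawing $Y$ from a fixed kernel $p(y|n_1,n_2)$.

Let $S$ record the smaller count and the sensor to which it belongs, with ties broken by a fair coin. Then

$$p\big(y,S=(k,2)\,\big|\,x\big)=\pi_{x_2}(k)\sum_{n\ge k}\pi_{x_1}(n)\big(1-\tfrac12\mathbf 1\{n=k\}\big)p(y|n,k),$$

and symmetrically for $S=(k,1)$. Thus the likelihood of $T=(Y,S)$ has product form in $(x_1,x_2)$.

Put $\omega(x)=h(Y|x)-\ln(\pi e)$. The entropy-power inequality in $\mathbb R^2$, the arithmetic–geometric mean inequality and Lemma 3(i) give

$$\omega(x)\ge\ln\frac{e^{w(2x_1)}+e^{w(2x_2)}}2\ge\frac14\sum_m\ln(1+4x_m).\tag{8}$$

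We claim that, for independent random inputs $x_1,x_2$,

$$I(x;S|Y)\le6\,\mathbb E\,\omega(x).\tag{9}$$

Let $\nu=\min\{n_1,n_2\}$ and $q_m=\Pr(n_m\ge1)$. Given the counts, $x$ and $Y$, the entropy of $S$ is that of the coin on a tie. Hence

$$I(x;S|Y)\le H(S)-\Pr(n_1=n_2)\ln2\le H(\nu)+(q_1+q_2)\ln2.$$

By independence, $\Pr(\nu\ge1)=q_1q_2$. The binary entropy of this event is at most

$$q_1q_2\ln\frac e{q_1q_2}\le2\sqrt{q_1q_2/e}\le e^{-1/2}(q_1+q_2).$$

Compare the law of $\nu$ on $\{\nu\ge1\}$ with the law $1/(k(k+1))$. This bounds the rest of $H(\nu)$ by

$$\mathbb E[\ln(\nu(\nu+1));\nu\ge1]\le\tfrac12\sum_m\mathbb E[\ln(n_m(n_m+1));n_m\ge1].$$

Altogether,

$$I(x;S|Y)\le\sum_m\mathbb E\big[e^{-1/2}+\tfrac12\ln(4n_m(n_m+1));\,n_m\ge1\big]\le\tfrac32\sum_m\mathbb E\ln(1+2n_m).$$

For $n_m=1$, the last step uses $e^{-1/2}+\frac12\ln8<1.647<\frac32\ln3$. For $n_m\ge2$, it uses $4n(n+1)\le(1+2n)^2$ and $e^{-1/2}\le\frac12\ln5$. Jensen's inequality given $x_m$, followed by (8), proves (9).

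**Step 2: two information bounds.** Fix a code. Let $\Gamma$ be the error covariance of $\mathbb E[\mathbf U|Y^N]$, averaged over the $K$ coordinates. Put

$$P=\Gamma_{11}\Gamma_{22}\le D_1D_2,\qquad\xi=\Gamma_{12}/\sqrt P,\qquad z=c\sqrt P,\qquad\theta_m=\sqrt{z/\Gamma_{mm}}.$$

The information $r=I(\mathbf U;Y^N)/K$ is finite. The Gaussian maximum-entropy bound gives

$$\sigma^2e^{-2r}\le\det\Gamma=P(1-\xi^2),\tag{10}$$

so these quantities are well defined and $|\xi|<1$.

Following [11], [12], introduce

$$\mathbf W=\theta_1\mathbf U_1+\theta_2\mathbf U_2+\mathbf G,$$

where $\mathbf G$ is an independent standard normal vector. Since $\theta_1\theta_2=c$, its likelihood cancels the factor $e^{c\langle u_1,u_2\rangle}$ in the source density. The likelihood of $T^i$ has product form by Step 1. Hence $\mathbf U_1$ and $\mathbf U_2$ are independent given $F_i=(\mathbf W,T^i)$, for every $i\ge0$. In particular, (9) applies at time $i$ conditionally on $F_{i-1}$.

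Write $x^{(i)}$ for the pair of input energies at time $i$, and define

$$K\delta=\sum_i\mathbb E\,\omega(x^{(i)})\ge0,\qquad Kr'=I(\mathbf W;Y^N)+I(\mathbf U;T^N|\mathbf W).$$

We have $h(Y_i)\le\ln(\pi e)+\mathbb E[x^{(i)}_1+x^{(i)}_2]$, so

$$Kr\le\sum_iI(x^{(i)};Y_i)\le K(\mathcal E-\delta).$$

The chain rule also gives

$$Kr'\le\sum_i\Big[I(F_{i-1};Y_i)+I(x^{(i)};Y_i|F_{i-1})+I(x^{(i)};S_i|Y_i,F_{i-1})\Big].$$

The first two terms add up to $I(x^{(i)};Y_i)$, because the channel is memoryless. With (9), we obtain $r'\le\mathcal E-\delta+6\delta$. Therefore

$$(1-\mu)r+\mu r'\le\mathcal E\qquad\text{for }0\le\mu\le\tfrac16.\tag{11}$$

**Step 3: estimation.** The error per coordinate in estimating $\theta_1\mathbf U_1+\theta_2\mathbf U_2$ from $Y^N$ is $v=2z(1+\xi)$. A linear correction using $\mathbf W$ reduces it to $v/(1+v)$.

Let $g_m$ be the minimum mean squared error (MMSE) per coordinate of $\mathbf U_m$ given $F_N$. Conditional independence gives

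$$2c\sqrt{g_1g_2}\le\theta_1^2g_1+\theta_2^2g_2\le\frac v{1+v}.$$

Also $Kr'=h(\mathbf U)+h(\mathbf G)-h(\mathbf W|Y^N)-h(\mathbf U|F_N)$. The maximum-entropy bound now yields

$$\sigma^2e^{-2r'}\le(1+v)g_1g_2\le P\,\frac{(1+\xi)^2}{1+2z(1+\xi)}.\tag{12}$$

Suppose that $P<\kappa e^{-2\mathcal E}$. With $q=\rho^2e^{-2\mathcal E}/\sigma^2\le1/48$, this gives $z^2<q(1+q)\le(7/48)^2$. Define $s\in(0,1/7)$ by $z=s/(1-s^2)$.

The functions

$$\ln(1-\xi^2)\qquad\text{and}\qquad\ln\frac{(1+\xi)^2}{1+2z(1+\xi)}$$

are concave on $(-1,1)$. At $\xi=s$ both equal $\ln(1-s^2)$, and their slopes are $-2s/(1-s^2)$ and $2/(1+s)^2$. Their average with weights $1-\mu$ and $\mu$ is therefore maximal at $s$ when

$$\mu=\frac{s(1+s)}{1+s^2}\le\frac8{49}<\frac16.$$

Combining (10)–(12) gives $\sigma^2e^{-2\mathcal E}\le M$, where $M=P(1-s^2)$. The definition of $s$ implies $P=M+c^2M^2$. Hence

$$P\ge\sigma^2e^{-2\mathcal E}+\rho^2e^{-4\mathcal E}=\kappa e^{-2\mathcal E},$$

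a contradiction. ∎

### B. Proof of Lemma 2

If $\rho=0$, independence gives $r\ge r_1+r_2$, which is (4). Let $\rho>0$, and put $A=\mathbf U_1$ and $B=c\mathbf U_2$. Given $T$, their joint density is $e^{\langle a,b\rangle}$ times a function of product form. We combine two estimators and integrate over the signal-to-noise ratio, as in the proof of the entropy-power inequality by Verdú and Guo [19].

Let $G,G'$ be standard normal vectors, independent of each other and of everything else. For $\tau,s>0$, set

$$O=\tau A+\sqrt\tau G,\qquad O'=sA+\sqrt sG',\qquad W=B+O.$$

Let $f(s)$ be the MMSE of $A$ given $(O',B,T)$, and $g(s)$ its MMSE given $(O',T)$. Define the conditional Fisher information

$$J(\tau)=\tau^{-1}\,\mathbb E\big\|\mathbb E[G\mid B+\sqrt\tau G,A,T]\big\|^2.$$

The likelihood of $W$ is proportional to $\exp(-\|w-b-\tau a\|^2/2\tau)$, and its cross term cancels $e^{\langle a,b\rangle}$. Thus $A$ and $B$ are independent given $(W,T)$. The estimator $\tilde A=(W-\mathbb E[B|W,T])/\tau$ consequently satisfies

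$$\tilde A-A=\tau^{-1}\mathbb E[W-B-\tau A\mid W,A,T]=\tau^{-1/2}\,\mathbb E[G\mid W,A,T].$$

This error has mean square $J(\tau)$, and it has mean zero given $(A,T,G')$. It is therefore orthogonal to the error of $\mathbb E[A|O',T]$.

For $0<\lambda<1$, the estimator $\lambda\tilde A+(1-\lambda)\mathbb E[A|O',T]$ is a function of $(O,O',B,T)$. Given $(B,T)$, the sum $O+O'$ is sufficient for $A$. Hence

$$f(\tau+s)\le\lambda^2J(\tau)+(1-\lambda)^2g(s).$$

Take $\tau=\lambda u$ and $s=(1-\lambda)u$, and integrate over $0<u<L$:

$$\int_0^Lf\le\lambda\int_0^{\lambda L}J+(1-\lambda)\int_0^{(1-\lambda)L}g.\tag{13}$$

Write $\mathsf N(\cdot|\cdot)=e^{2h(\cdot|\cdot)/K}/(2\pi e)$ for conditional entropy power. The entropies below are finite because $I(\mathbf U;T)<\infty$. We apply the I-MMSE formula and de Bruijn's identity [20] conditionally; both require only finite second moments. They give

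$$\frac1K\int_0^Lf=\ln\big[L\,\mathsf N(A+L^{-1/2}G\,|\,B,T)\big]\ge\ln\big[L\,\mathsf N(A|B,T)\big],$$

$$\frac1K\int_0^LJ\le\ln\frac{\mathsf N(B+\sqrt LG\,|\,A,T)}{\mathsf N(B|A,T)}\le\ln\frac{c^2+L}{\mathsf N(B|A,T)},$$

$$\frac1K\int_0^Lg=\ln\big[L\,\mathsf N(A+L^{-1/2}G\,|\,T)\big]\le\ln\big[L\,\mathsf N(A|T)\big]+o(1)$$

as $L\to\infty$. For the last bound, write $h(A+\varepsilon G|T)=h(A+\varepsilon G)-I(A+\varepsilon G;T)$. The first term converges as $\varepsilon\to0$ since $A$ is Gaussian, and mutual information is weakly lower semicontinuous.

Substitute these bounds in (13) and let $L\to\infty$. The terms in $\ln L$ cancel, leaving

$$\mathsf N(A|B,T)\le\Big(\frac\lambda{\mathsf N(B|A,T)}\Big)^{\lambda}\big((1-\lambda)\mathsf N(A|T)\big)^{1-\lambda}.$$

Choosing $\lambda$ so that the two bases are equal gives

$$\frac1{\mathsf N(A|B,T)}\ge\frac1{\mathsf N(A|T)}+\mathsf N(B|A,T).$$

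Finally,

$$\mathsf N(A|T)=e^{-2r_1},\qquad\mathsf N(A|B,T)=\sigma^2e^{-2(r-r_2)},\qquad\mathsf N(B|A,T)=c^2\sigma^2e^{-2(r-r_1)}.$$

Substitution gives $e^{2(r-r_1-r_2)}\ge\sigma^2+\rho^2e^{-2r}$, which is (4). ∎

### C. Proofs of Lemmas 3 and 4

*Proof of Lemma 3(i).* Direct computation gives $\mathbb E\ell_x=-h(Y)+\ln\pi+\mathbb E|Y|^2=x-w(x)$. Since $\ell_x+x\ge0$, we have $|\ell_x|\le\ell_x+2x$, and so $\mathbb E|\ell_x|\le3x$.

The complex I-MMSE formula [20] gives $w'(x)=\mathbb E|F|^2$, where $F=1-e^{-j\Phi}\mathbb E[e^{j\Phi}|Y]$. The score $\zeta=\partial_\phi\ln p(Y|\Phi)$ is real, with $\mathbb E\zeta^2=2x$. Integration by parts on the circle gives $\mathbb E[\partial_\phi F+F\zeta]=0$. Since $\partial_\phi F=j(1-F)$, it follows that $\mathbb E[F(j-\zeta)]=j$. By Cauchy–Schwarz, $w'(x)\ge1/(1+2x)$. Integrate from $w(0)=0$.

*Proof of Lemma 3(ii).* The behaviour of the Bessel functions at zero and infinity gives, uniformly for $u\ge0$,

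$$\ln I_0(u)=u-\tfrac12\ln(1+u)+O(1),\qquad\frac{I_0'(u)}{I_0(u)}\ge\frac u{C(1+u)}.$$

Put $a=\sqrt x\ge1$. Then

$$\ell_x-x=2a(|Y|-a)-\tfrac12\ln(1+2a|Y|)+O(1).$$

The pointwise bound follows from $\big||Y|-a\big|\le|Z|$. The bound on $w$ follows from Jensen's inequality and $a\le\mathbb E|Y|\le a+1$.

The density of $|Y|$ at $y$ is $2ye^{-y^2-x}I_0(2ay)$. Dividing by $d\ell_x/dy$ bounds the density of $\ell_x$ by

$$Ca^{-2}e^{-(y-a)^2}\sqrt{1+2ay}\le C/a,$$

where we used $1+2ay\le3a^2(1+|y-a|)$. ∎

*Proof of Lemma 4.* Choose $b\in(\frac12,1)$ with $\frac1{2(1-b)}<1+\epsilon$, and put $z_*=4^{1/(1-b)}$. Let $\Lambda$ be the running sum of the ratios $\ell_x$, computed with the energies prescribed below. The result is positive as soon as the deficit $z=\gamma-\Lambda$ is nonpositive. An active sensor proceeds as follows.

- If $z\le z_*$, it sends pulses of energy $1$ until the end.
- If $z>z_*$, it sends one pulse of energy $x=z-z^b$, leaving the deficit $z'=z-\ell_x$. If $0<z'\le2z^b$, it repeats the rule from $z'$. If $z'>2z^b$, it sends pulses of energy $1$ until the end.

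For a silent sensor, $e^\Lambda$ is a nonnegative martingale of mean one. By the maximal inequality, it reaches $e^\gamma$ with probability at most $e^{-\gamma}$.

For an active sensor, the unit pulses produce a random walk with positive drift and finite variance. By Wald's identity and the bound on the mean overshoot [21], they clear a deficit $z$ with mean energy at most $C(1+z)$. Each repetition of the second rule at least halves the deficit. The test therefore ends almost surely, and a sufficiently late truncation gives miss probability at most $\eta$ without increasing the energy.

Let $e(z)$ be the mean energy of the untruncated test from deficit $z$. Put $\bar e(z)=\sup_{0<y\le z}(e(y)-y)^+$, so that $\bar e(z_*)\le C_\epsilon$. For $z>z_*$ we have $\mathbb Ez'=z-x+w(x)$, and hence

$$e(z)-z=w(x)+\mathbb E[\text{energy spent after the first pulse}-z'].$$

The event $0<z'\le2z^b$ contributes at most $\bar e(2z^b)$ to this expectation. On its complement $|\ell_x-x|\ge z^b$, so Lemma 3(ii) forces $1+|Z|\ge z^{b-1/2}/C$. There the conditional contribution is at most $C(1+|z'|)\le Cz(1+|Z|)$. Since $b>\frac12$, the Gaussian tail bounds its mean by $C_\epsilon$. Therefore

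$$\bar e(z)\le\bar e(2z^b)+\tfrac12\ln z+C_\epsilon.$$

Starting from $\gamma$, the $i$-th iterate of $z\mapsto2z^b$ has logarithm at most $b^i\ln\gamma+\frac12\ln z_*$. It falls below $z_*$ after $O_\epsilon(\ln\ln\gamma)$ steps. Summing gives

$$\bar e(\gamma)\le\frac{\ln\gamma}{2(1-b)}+O_\epsilon(\ln\ln\gamma)\qquad(\gamma>z_*),$$

which proves the energy bound. ∎

### D. One-shot lower bound

We prove Theorem 3(b). Let $\Theta$ consist of $U_{m'}$, the phases of sensor $m'$ and, for parallel channels, the noise of channel $m'$. Let $Y'_i$ be the received signal of sensor $m$ plus its channel noise. By induction, the actual outputs up to time $i$ are functions of $(\Theta,Y'^{\,i})$. Thus $x_i=|X_{m,i}|^2$ is a function of $(U_m,\Theta,Y'^{\,i-1})$, and $\hat U_m$ is a function of $(\Theta,Y'^N)$.

Let $Q$ be the law under which $(U_m,\Theta)$ is unchanged and $Y'^N$ is independent pure noise. The true law has density $e^\Lambda$ with respect to $Q$, where $\Lambda=\sum_i\ell_{x_i}(Y'_i)$. By Lemma 3(i),

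$$\mathcal E_m\ge\mathbb E\Lambda+\Omega,\qquad\Omega=\sum_i\mathbb E\,w(x_i).\tag{14}$$

**Step 1: $\Lambda$ is rarely far below $k$.** The integral $\int\sup_{u_m}p(u_1,u_2)\,du_{m'}$ equals $1/(\sqrt{2\pi}\sigma)$ for Gaussian sources and is at most $2\sqrt6/(12\sigma)$ for uniform sources. Both values are below $1/(2\sigma)$. Under $Q$, the variables $U_m$ and $\hat U_m$ are independent given $U_{m'}$, so $Q(|U_m-\hat U_m|\le a)\le a/\sigma$.

Markov's inequality and a change of measure give

$$\Pr(\Lambda\le k-s)\le\sigma^2e^{-2k}/a^2+e^{k-s}a/\sigma.$$

With $a=\sigma e^{-k+s/3}$, the right side equals $2e^{-2s/3}$. Hence $\mathbb E(k-\Lambda)^+\le3$, and (14) becomes

$$\mathcal E_m\ge k-6+\mathbb E|k-\Lambda|+\Omega.\tag{15}$$

**Step 2: steering $\Lambda$ to $k$ costs energy.** Let $\varphi(z)=(1-\epsilon)\ln(1+|z|/M)$. We show that, for some $M\ge1$ depending only on $\epsilon$,

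$$\varphi(z)-\mathbb E\varphi(z-\ell_x)\le w(x)\qquad\text{for all }z\in\mathbb R,\ x\ge0.\tag{16}$$

By the triangle inequality, the left side is at most

$$(1-\epsilon)\,\mathbb E\ln\Big(1+\frac{|\ell_x|}{M+|z-\ell_x|}\Big).\tag{17}$$

For $x\ge1$, use $1+uv\le(1+u)(1+v)$. The expectation in (17) is then at most

$$\mathbb E\ln\Big(1+\frac{|\ell_x|}{\sqrt x}\Big)+\mathbb E\ln\Big(1+\frac{\sqrt x}{|z-\ell_x|}\Big)\le\tfrac12\ln x+C.$$

The first term is bounded using Jensen's inequality and $\mathbb E|\ell_x|\le3x$. The second is bounded because $\ell_x/\sqrt x$ has bounded density and $\ln(1+1/|u|)$ is integrable near zero.

Since $w(x)\ge\frac12\ln(1+2x)$, this proves (16) for $x\ge x_0(\epsilon)$, whatever the value of $M$. Now take $M=3(1+2x_0)$. For $x\le x_0$, the quantity (17) is at most $3x/M\le x/(1+2x)\le w(x)$. This completes (16).

Apply (16) conditionally at each channel use, with $z$ equal to $k$ minus the running sum of the ratios, and add the results. Since $\varphi(z)\le|z|$,

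$$\varphi(k)\le\Omega+\mathbb E\varphi(k-\Lambda)\le\Omega+\mathbb E|k-\Lambda|.$$

Together with (15), this gives $\mathcal E_m\ge k+(1-\epsilon)\ln(1+k)-6-\ln M$. ∎

## References

[1] A. Ünsal and R. Knopp, "Distortion bounds and two-way protocols for one-shot transmission of correlated random variables," arXiv:1307.6459, 2013.

[2] T. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, 1965.

[3] J. P. M. Schalkwijk and L. Bluestein, "Transmission of analog waveforms through channels with feedback," *IEEE Trans. Inf. Theory*, 1967.

[4] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, 1979.

[5] A. Ünsal and R. Knopp, "Distributed sensing and transmission of sporadic random samples over a multiple-access channel," *IEEE Trans. Commun.*, vol. 63, no. 10, 2015.

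[6] A. Jain, D. Gündüz, S. R. Kulkarni, H. V. Poor and S. Verdú, "Energy-distortion tradeoffs in Gaussian joint source-channel coding problems," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, 2012.

[7] A. Lapidoth and S. Tinguely, "Sending a bivariate Gaussian source over a Gaussian MAC with feedback," arXiv:0903.3487.

[8] V. Kostina, Y. Polyanskiy and S. Verdú, "Joint source-channel coding with feedback," arXiv:1501.07640.

[9] W. Yang, G. Durisi and Y. Polyanskiy, "Minimum energy to send $k$ bits over multiple-antenna fading channels," arXiv:1507.03843.

[10] Y. Oohama, "Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, 1997.

[11] A. B. Wagner, S. Tavildar and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," arXiv:cs/0510095.

[12] J. Wang, J. Chen and X. Wu, "On the sum rate of Gaussian multiterminal source coding: New proofs and results," *IEEE Trans. Inf. Theory*, 2010.

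[13] T. A. Courtade, "Strengthening the entropy power inequality," arXiv:1602.03033.

[14] A. H. Kaspi and T. Berger, "Rate-distortion for correlated sources with partially separated encoders," *IEEE Trans. Inf. Theory*, 1982.

[15] L. Rey Vega, P. Piantanida and A. O. Hero III, "The three-terminal interactive lossy source coding problem," arXiv:1502.01359.

[16] L. Ong and M. Motani, "The multiple access channel with feedback and correlated sources," arXiv:cs/0605092.

[17] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[18] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, 1990.

[19] S. Verdú and D. Guo, "A simple proof of the entropy-power inequality," *IEEE Trans. Inf. Theory*, 2006.

[20] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

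[21] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, 1970.
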